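\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\mathbf e}
\newcommand{\Res}{\operatorname{Res}}

\begin{document}

\title{A convergent three-block Peaceman-Rachford method with dual ascent-descent steps, and the necessity of dual descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) and Peaceman-Rachford splitting (PRS) use two operations: minimizing the augmented Lagrangian in one block, and moving the multiplier along the current residual. Their direct extensions to three blocks can diverge. We show that these two operations do suffice for three blocks if some dual steps are descent steps. Visit the blocks in the order $1,2,3,2$ and follow the visits by dual stepsizes $\frac54,-\frac34,\frac54,-\frac34$. For every penalty parameter and every convex problem in Hilbert spaces that has a KKT point and strongly convex subproblems, the iterates converge weakly to a KKT point, with ergodic rate $\mathcal O(1/n)$. The objective needs neither smoothness nor strong convexity, and there is no correction step. We then prove that descent cannot be avoided: no periodic order of three blocks with nonnegative periodic dual stepsizes converges on all convex problems. With five or more blocks, even signed stepsizes fail, under a nondegeneracy condition on the schedule.
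\end{abstract}

\section{Introduction}\label{sec1}
We study the separable convex program
\begin{equation}\label{P}
\min_x\Big\{F(x):=\sum_{i=1}^N f_i(x_i),\ \ {\rm s.t.}\ \ Ax:=\sum_{i=1}^NA_ix_i=b\Big\},
\end{equation}
where the $f_i$ are closed proper convex functions on real Hilbert spaces and the $A_i$ are bounded linear maps into a common Hilbert space. Its augmented Lagrangian function (ALF) is
\[
L_\beta(x,\lambda)=F(x)-\ip{\lambda}{Ax-b}+\frac\beta2\|Ax-b\|^2,\qquad \beta>0.
\]
ADMM, PRS and their Gauss-Seidel and symmetric Gauss-Seidel extensions all repeat the step
\begin{equation}\label{step}
x_{i_t}\leftarrow\arg\min_{x_{i_t}}L_\beta(x,\lambda),\qquad \lambda\leftarrow\lambda-r_t\beta(Ax-b)
\end{equation}
along a periodic \emph{schedule} $(i_t,r_t)$ of blocks and dual stepsizes. A step with $r_t>0$ is an augmented Lagrangian dual ascent (ALDA) step, and one with $r_t<0$ is a dual descent (ALDD) step.

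Jin, Ma and Jian \cite{JMJ25} allow both signs in a two-block PRS-SQP method. They ask why ALDD is compatible with convergence and whether it can be combined with ALDA. Their analysis gives conditions under which descent does no harm. It leaves two sharper questions:
\begin{itemize}
\item Can a combination of ALDA and ALDD solve a class of problems that no ALDA schedule solves?
\item If so, how far does this gain extend?
\end{itemize}
We answer these questions in terms of the number of blocks, after reviewing the two relevant lines of work.

\subsection{Peaceman-Rachford splitting methods}
For $N=2$, denote the two dual stepsizes by $(r,s)$. ADMM is the case $(0,1)$, and the strictly contractive PRS of He et al.\ \cite{HLWY14} has $r=s\in(0,1)$. He, Ma and Yuan \cite{HMY16} proved convergence on a larger region, which contains some negative values of $r$. Negative steps are thus tolerated for two blocks, but they are not needed.

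For $N=3$, Chen et al.\ \cite{CHYY16} showed that the direct extension of ADMM can diverge, and He et al.\ \cite{HLLY16} did the same for the strictly contractive PRS. Xu and Wang \cite{XW26} recently showed that failure persists when $A_3=I$ and when the dual stepsize is any small constant.

The known remedies restrict the problem or leave the form \eqref{step}. The first kind assumes strong convexity \cite{LST15}, or an error bound with a problem-dependent stepsize \cite{HL17}. The second kind adds back substitution \cite{HTY12}, uses Jacobi updates with large proximal terms \cite{DLPY17}, or stores several dual variables \cite{Ryu20,MT23,CLL26}. Closest to our algorithm is that of Sun, Toh and Yang \cite{STY15}, extended in \cite{CST17}. They also visit one block twice per cycle, but require its objective to be linear or quadratic. To our knowledge, no periodic schedule of the form \eqref{step} was known to converge for three general convex blocks.

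\subsection{Augmented Lagrangian dual descent methods}
Dual descent originates in the splitting SQP methods of Jian and coauthors, which are reviewed in \cite{JMJ25}. Sun and Sun \cite{SS24} developed scaled and unscaled versions. These works treat nonconvex problems, where ALDD helps to make a merit function monotone. For unscaled updates, boundedness of the multipliers is assumed or derived from additional hypotheses.

In a different setting, Shugart and Altschuler \cite{SA25} proved that negative stepsizes are needed for gradient descent-ascent to converge on smooth convex-concave problems. We know of no comparable separation for augmented Lagrangian splitting.

\subsection{Contributions}
Call a schedule \emph{universal} if it converges on all convex problems (Definition \ref{def:sched}). Our results are as follows.

\emph{Descent suffices for three blocks.} The order $1,2,3,2$ with stepsizes $1+\tau,-1+\tau,1+\tau,-1+\tau$ is universal for every $\tau\in(0,\frac14]$ (Theorems \ref{th1} and \ref{th2}). It has the ergodic rate $\mathcal O(1/n)$, and a linear rate under an error bound (Theorem \ref{th3}). Proximal terms are allowed but not required.

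\emph{Descent is necessary for three blocks.} No schedule with all $r_t\ge0$ is universal, whatever its period, its order and the size of its steps (Theorem \ref{th4}). Our choice is also rigid. The period cannot be shortened, and the stepsizes $r,s,r,s$ in the order $1,2,3,2$ can be universal only if $r-s=2$ (Corollary \ref{cor}).

\emph{The gain is limited.} For $N\ge5$, no regular schedule is universal (Theorem \ref{th5}). Regular schedules include all those whose net dual step between consecutive visits to a block is positive. We do not settle $N=4$.

The convergence proof uses Zames-Falb multipliers \cite{ZF68}, which were brought to the analysis of algorithms in \cite{LRP16}. The counterexamples use interpolation by a maximum of affine functions, as in \cite{THG17}.

Section \ref{sec2} collects definitions and tools. Section \ref{sec3} presents the algorithm and Section \ref{sec4} analyzes it. Section \ref{sec5} proves the negative results, and Section \ref{sec6} concludes.

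\section{Preliminaries}\label{sec2}
\textbf{Notation.} For a self-adjoint $S\succeq0$, put $\|x\|_S^2=\ip{x}{Sx}$. The adjoint of $A_i$ is $A_i^*$, and the conjugate of a convex function $h$ is $h^*$. The unit vectors of $\mathbb R^N$ are $\be_1,\dots,\be_N$, and $Z$ is the subspace of vectors whose entries sum to zero. We write $W\equiv W'$ if all entries of $W-W'$ are equal.

\begin{definition}
A point $w^*=(x^*,\lambda^*)$ is a KKT point of \eqref{P} if $Ax^*=b$ and $A_i^*\lambda^*\in\partial f_i(x_i^*)$ for all $i$. The set of KKT points is denoted by $\Omega$.
\end{definition}
As the set of saddle points of the Lagrangian, $\Omega$ is the product of a closed convex primal set and a closed convex dual set.

\begin{definition}\label{def:sched}
A \emph{schedule} is a $T$-periodic sequence $(i_t,r_t)_{t\in\mathbb Z}$ in $\{1,\dots,N\}\times\mathbb R$ in which every block occurs.

(i) It is \emph{universal} if, for every problem \eqref{P} with $\Omega\neq\emptyset$ and all $A_i$ bounded below, every $\beta>0$ and every initial point, the iterates of \eqref{step} converge weakly to a point of $\Omega$.

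(ii) It is \emph{regular} if, whenever $t<s$ and $i_t=i_s$, either $r_t+\dots+r_{s-1}\ne0$ or $r_t=\dots=r_{s-1}=0$.
\end{definition}
Every schedule with nonnegative stepsizes is regular.

\begin{lemma}\label{kato}{\rm\cite[Chapter II, \S2.3]{Kato}}
Let $\Phi(\varepsilon)$ be a square matrix, analytic near $0$, with $\Phi(0)^n\to\Pi$. Let $\nu$ be an eigenvalue of the restriction $B$ of $\Pi\Phi'(0)$ to the range of $\Pi$. Then $\Phi(\varepsilon)$ has an eigenvalue $1+\varepsilon\nu+o(\varepsilon)$. If $\nu$ is simple, this eigenvalue and its eigenvector can be chosen analytic, and at $\varepsilon=0$ the latter is an eigenvector of $B$ for $\nu$.
\end{lemma}

\section{Algorithm design}\label{sec3}
Let $N=3$. We call $x_1,x_3$ the outer blocks and $x_2$ the middle block. Each iteration has two halves, which differ only in the outer block they update.

\textbf{Subproblems:} Given bounded self-adjoint operators $S_i\succeq0$, possibly zero, block $i$ is updated by
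\begin{equation}\label{sub}
x_i\leftarrow\arg\min_{x_i}\Big\{L_\beta(x,\lambda)+\frac12\|x_i-x_i^{\rm old}\|_{S_i}^2\Big\}.
\end{equation}

\textbf{First dual update:} An outer update is followed by the ascent step
\begin{equation}\label{up}
\lambda\leftarrow\lambda-(1+\tau)\beta(Ax-b).
\end{equation}

\textbf{Second dual update:} A middle update is followed by the descent step
\begin{equation}\label{down}
\lambda\leftarrow\lambda+(1-\tau)\beta(Ax-b).
\end{equation}
The resulting ascent-descent PRS (AD-PRS) method is Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{AD-PRS algorithm}\label{alg}
\noindent{\bf Step 0. (Initialization)} Choose $w^0=(x^0,\lambda^0)$, $\beta>0$, $\tau\in(0,\frac14]$ and $S_i\succeq0$. Set $n=0$.

\noindent{\bf Step 1. (Block 1 and ascent)} Apply \eqref{sub} with $i=1$, then \eqref{up}.

\noindent{\bf Step 2. (Block 2 and descent)} Apply \eqref{sub} with $i=2$, then \eqref{down}.

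\noindent{\bf Step 3. (Block 3 and ascent)} Apply \eqref{sub} with $i=3$, then \eqref{up}.

\noindent{\bf Step 4. (Block 2 and descent)} Apply \eqref{sub} with $i=2$, then \eqref{down}.

\noindent{\bf Step 5. (Next iteration)} Call the current point $w^{n+1}$, increase $n$ by one and return to Step 1.
\end{algorithm}

\begin{remark}
(i) For $\tau=0$, the steps \eqref{up} and \eqref{down} together would add the increment of $\beta A_2x_2$ to $\lambda$. This would hide the middle block from the outer subproblems. The parameter $\tau$ adds a net ascent of $4\tau$ per iteration, which for $\tau=\frac14$ is the unit step of ADMM.

(ii) The method stores one copy of each block and one multiplier. With $S_i=0$ it has exactly the form \eqref{step}. With $S_i=\ell_iI-\beta A_i^*A_i$ and $\ell_i>\beta\|A_i\|^2$, each subproblem is a proximal map of $f_i$.
\end{remark}

\section{Convergence analysis}\label{sec4}
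\begin{assumption}\label{ass}
(i) $\Omega\ne\emptyset$. (ii) $P_i:=\beta A_i^*A_i+S_i\succeq cI$ for some $c>0$ and $i=1,2,3$.
\end{assumption}
Condition (ii) makes the subproblems strongly convex, and it holds with $S_i=0$ if $A_i$ is bounded below. Fix $w^*\in\Omega$ and put
\[
\|w\|_P^2=\sum_i\|x_i\|_{P_i}^2+\beta^{-1}\|\lambda\|^2,\qquad D=\|w^0-w^*\|_P.
\]
In this section, $C$ denotes constants that depend only on $\tau$.

Replacing $(A_i,b,\lambda)$ by $(\sqrt\beta A_i,\sqrt\beta b,\lambda/\sqrt\beta)$, we may take $\beta=1$. We also translate $w^*$ to the origin. Then $b=0$, and $f_i$ is replaced by
\[
h_i(x)=f_i(x_i^*+x)-f_i(x_i^*)-\ip{\lambda^*}{A_ix}.
\]
Since $h_i\ge0=h_i(0)$, we also have $h_i^*\ge0$.

Number the half-iterations by $k\ge1$. Let $o(k)=1$ for odd $k$ and $o(k)=3$ for even $k$. Half-iteration $k$ produces the value $v_k$ of block $o(k)$, the value $y_k$ of block $2$ and the multiplier $\lambda_k$. Thus $w^n=(v_{2n-1},y_{2n},v_{2n},\lambda_{2n})$ for $n\ge0$. Define
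\[
a_k=A_{o(k)}v_k,\quad u_k=a_k+a_{k-1},\quad m_k=A_2y_k,\quad e_k=u_k+m_k,\quad \mu_k=\lambda_k-(1+\tau)m_k.
\]
The dual updates give
\begin{equation}\label{mu}
\mu_k=\mu_{k-1}-2\tau e_k.
\end{equation}
The optimality conditions of \eqref{sub} are $\xi_k\in\partial h_{o(k)}(v_k)$ and $\eta_k\in\partial h_2(y_k)$, where
\begin{equation}\label{opt}
\begin{aligned}
\xi_k&=A_{o(k)}^*p_k-S_{o(k)}(v_k-v_{k-2}),& p_k&=\mu_{k-1}+\tau m_{k-1}-u_k,\\
\eta_k&=A_2^*q_k-S_2(y_k-y_{k-1}),& q_k&=\mu_{k-1}-(2+\tau)u_k-m_k.
\end{aligned}
\end{equation}
In particular, $\ip{\xi_k}{v_k}=h(v_k)+h^*(\xi_k)\ge0$, and likewise for $(\eta_k,y_k)$. Here and below, block indices on $h$, $S$ and $P$ are dropped when they are clear.

We first establish a trigonometric inequality. For real $\omega$, put $\zeta=e^{-\mathrm i\omega}$, $c=\cos\omega$ and
\begin{align*}
H_1&=(1-2\tau)(9.9-8c^2)-0.9c,\qquad H_2=2.4-1.4c^2-\tau(2.4+1.4c),\\
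H_3&=3.4-1.4\zeta^2-\tau(6.6+8.3\zeta-3.3\zeta^2-4\zeta^3).
\end{align*}
All decimals in this section are exact.

\begin{lemma}\label{freq}
There is $\epsilon>0$ such that, for all $\tau\in[0,\frac14]$, all $\omega$, and all $u,m$ in a complex Hilbert space,
\[
Q:=H_1\|u\|^2+H_2\|m\|^2+\operatorname{Re}\ip{H_3m}{u}\ge\epsilon\big(\|u+m\|^2+|1-\zeta|^2\|u\|^2\big).
\]
\end{lemma}
\begin{proof}
Since $Q$ is affine in $\tau$, it suffices to treat $\tau=0$ and $\tau=\frac14$. In both cases $H_2>0$, because $H_2$ is concave in $c$ and positive at $c=\pm1$. We claim that $4H_1H_2-|H_3|^2=(1-c)E(c)$ with $E>0$ on $[-1,1]$.

For $\tau=0$, we have $|H_3|^2=23.04-19.04c^2$, and expansion gives
\[
E(c)=(1-c^2)(49.84+44.8c)+22.16+18.56c>0.
\]
For $\tau=\frac14$, we have $H_3=1.75-2.075\zeta-0.575\zeta^2+\zeta^3$ and
\begin{align*}
|H_3|^2&=14.86125-16.52625c-12.325c^2+14c^3,\\
4H_1H_2&=35.64-13.41c-55.26c^2+10.64c^3+22.4c^4,\\
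E(c)&=(1-c^2)(19.04+22.4c)+1.73875+1.495c.
\end{align*}
This is positive for $c\ge-0.85$. For $t=1+c\in[0,0.15]$, the bound $1-c^2\le2t$ gives $E\ge44.8t^2-5.225t+0.24375$, whose discriminant is negative. The claim follows.

Completing the square,
\[
Q=H_2\Big\|m+\frac{\overline{H_3}}{2H_2}u\Big\|^2+\frac{E(c)}{8H_2}|1-\zeta|^2\|u\|^2.
\]
At $\omega=0$ we have $H_3=2H_2$, so $\overline{H_3}/(2H_2)=1+\mathcal O(|1-\zeta|)$. This proves the lemma.
\end{proof}

The next lemma contains the main estimate.

\begin{lemma}\label{main}
Under Assumption \ref{ass}, $\|v_k\|_P+\|y_k\|_P+\|\lambda_k\|\le CD$ for all $k$, and
\begin{equation}\label{sum}
\sum_{k\ge1}\Big(\ip{\xi_k}{v_k}+\ip{\eta_k}{y_k}+\|e_k\|^2+\|v_k-v_{k-2}\|_P^2+\|y_k-y_{k-1}\|_P^2\Big)\le CD^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma\in(8,9)$ be the larger root of $\Gamma^2-10.9\Gamma+19.6=0$. Put $\theta_1=4/\Gamma$ and $\theta_2=4.9/\Gamma$. Then $\theta_1,\theta_2\in(0,1)$, $\Gamma(1+\theta_1\theta_2)=10.9$ and $\Gamma(1-\theta_1)(1-\theta_2)=2$.

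Fix $n\ge3$. Keep $v_{-1},\dots,v_n$ and $y_0,\dots,y_n$, set all earlier terms to zero, and replace the later terms by
\[
v_k=\theta_2v_{k-2},\qquad y_k=\tfrac7{17}y_{k-2}\qquad(k>n).
\]
Define $\mu_k$ for all $k\in\mathbb Z$ from $\mu_0$ by \eqref{mu}, and define $p_k,q_k,\xi_k,\eta_k$ by \eqref{opt}. The sequences $v_k,y_k$ decay geometrically, and $\mu_k$ has limits $\mu_{\pm\infty}$. Hence all series below converge absolutely. We bound $\sum_{k\in\mathbb Z}J_k$ from both sides, where
\[
J_k=\Gamma\ip{\xi_k-\theta_1\xi_{k-2}}{v_k-\theta_2v_{k-2}}+\ip{\eta_k}{1.7y_k-0.7y_{k-2}}.
\]

\emph{Lower bound.} We have $J_k=0$ for $k>n$ and for $k\le-2$. For $1\le k\le n$, the inequality $\ip{\xi_k}{v_k}\ge0$ gives
\[
\|v_k\|_P\le\|\lambda_{k-1}-a_{k-1}-m_{k-1}\|+\|v_{k-2}\|_S,
\]
and there is a similar bound for $y_k$. So the first two half-iterates have $P$-norm at most $CD$. It follows that $|J_k|\le CD^2$ for $-1\le k\le2$, and that $\ip{\xi_k}{v_k},\ip{\eta_k}{y_k}\le CD^2$ for $k=1,2$.

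For $3\le k\le n$, apply the Fenchel-Young inequality to the cross terms of $J_k$:
\begin{align*}
J_k\ge{}&\Gamma(1-\theta_2)\big(h^*(\xi_k)-\theta_1h^*(\xi_{k-2})\big)+\Gamma(1-\theta_1)\big(h(v_k)-\theta_2h(v_{k-2})\big)\\
&+h^*(\eta_k)+1.7h(y_k)-0.7h(y_{k-2}).
\end{align*}
Summing and using $h,h^*\ge0$, we get
\begin{equation}\label{lower}
\sum_{k\in\mathbb Z}J_k\ge\sum_{k=1}^n\big(2\ip{\xi_k}{v_k}+\ip{\eta_k}{y_k}\big)-CD^2.
\end{equation}

\emph{Upper bound.} All sums now run over $\mathbb Z$. Put $d_k=v_k-v_{k-2}$ and $d'_k=y_k-y_{k-1}$. Shifting indices gives
\begin{equation}\label{J}
\sum J_k=\sum\ip{\xi_k}{2v_k+4.9d_k-4d_{k+2}}+\sum\ip{\eta_k}{y_k+0.7(d'_k+d'_{k-1})}.
\end{equation}
We have $\sum\ip{Sd_k}{2v_k}=\sum\|d_k\|_S^2$ and $\sum\ip{Sd_k'}{y_k}=\frac12\sum\|d_k'\|_S^2$. By the Cauchy-Schwarz inequality, the terms of \eqref{J} that contain $S$ therefore add up to at most $-\sum\|d_k\|_S^2-\frac12\sum\|d'_k\|_S^2$.

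Since $A_{o(k)}d_k=u_k-u_{k-1}$, summation by parts writes the remaining terms as $\Sigma_0+\Sigma_1+\Sigma_2$, where
\begin{gather*}
\Sigma_0=\sum\big(2\ip{p_k}{a_k}+\ip{q_k}{m_k}\big),\qquad \Sigma_2=0.7\sum\ip{q_k-q_{k+2}}{m_k},\\
\Sigma_1=\sum\ip{4.9(p_k-p_{k+1})-4(p_{k-2}-p_{k-1})}{u_k}.
\end{gather*}
By \eqref{mu} and \eqref{opt},
\begin{align}
p_k-p_{k+1}&=u_{k+1}-(1-2\tau)u_k+\tau(m_k+m_{k-1}),\label{dp}\\
q_k-q_{k+2}&=2\tau(e_k+e_{k+1})-(2+\tau)(u_k-u_{k+2})-(m_k-m_{k+2}).\label{dq}
\end{align}
Note that $\sum\ip{u_{k+1}}{a_k}=\sum\ip{u_k}{a_k}=\frac12\sum\|u_k\|^2$. Hence \eqref{dp} gives
\[
\sum\ip{p_k}{a_k-a_{k-1}}=\sum\ip{p_k-p_{k+1}}{a_k}=\tau\sum\big(\|u_k\|^2+\ip{m_{k-1}}{u_k}\big).
\]
Moreover, $2a_k=u_k+(a_k-a_{k-1})$ and $\ip{\mu_{k-1}}{e_k}=(\|\mu_{k-1}\|^2-\|\mu_k\|^2)/(4\tau)+\tau\|e_k\|^2$. Therefore
\[
\Sigma_0=\frac{\|\mu_{-\infty}\|^2-\|\mu_\infty\|^2}{4\tau}-\sum\Big((1-2\tau)\|u_k\|^2+(1-\tau)\|m_k\|^2+\ip{(2-\tau)m_k-2\tau m_{k-1}}{u_k}\Big).
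\]

Pass to Fourier transforms $\hat u,\hat m$, under which a unit delay is multiplication by $\zeta$. Apart from the term in $\mu_{\pm\infty}$, Parseval's identity and \eqref{dp}--\eqref{dq} express each $-\Sigma_j$ as the mean over $\omega$ of a form like $Q$, with the following coefficients:
\[
\begin{array}{c|c|c|c}
&\|\hat u\|^2&\|\hat m\|^2&\text{cross term}\\\hline
-\Sigma_0&1-2\tau&1-\tau&2-\tau-2\tau\zeta\\
-\Sigma_1&(1-2\tau)(8.9-8c^2)-0.9c&0&-\tau(1+\zeta)(4.9-4\zeta^2)\\
-\Sigma_2&0&1.4(1+c)(1-c-\tau)&0.7(1+\zeta)(2-\tau-(2+\tau)\zeta)
\end{array}
\]
The columns add up to $H_1,H_2,H_3$. Also $\mu_{-\infty}=\mu_0+2\tau(e_0+e_{-1})$ has norm at most $CD$. Lemma \ref{freq} and \eqref{lower} now yield
\begin{equation}\label{ext}
\sum_{k=1}^n\big(\ip{\xi_k}{v_k}+\ip{\eta_k}{y_k}\big)+\|\mu_\infty\|^2+\sum_{k\in\mathbb Z}\big(\|e_k\|^2+\|d_k\|_P^2+\|d_k'\|_P^2\big)\le CD^2.
\end{equation}
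Here we used $\|d_k\|_P^2=\|u_k-u_{k-1}\|^2+\|d_k\|_S^2$ and $A_2d_k'=(e_k-e_{k-1})-(u_k-u_{k-1})$. The constant does not depend on $n$, so \eqref{sum} follows.

\emph{Boundedness.} The artificial tail satisfies
\[
d_{n+1}=(\theta_2-1)v_{n-1},\quad d_{n+2}=(\theta_2-1)v_n,\quad d'_{k+2}+d'_{k+1}=-\tfrac{10}{17}y_k\quad(k=n-1,n).
\]
Thus \eqref{ext} bounds the $P$-norms of $v_{n-1},v_n,y_{n-1},y_n$ by $CD$. The tail is geometric, so $\mu_n=\mu_\infty+2\tau\sum_{k>n}e_k$ is also bounded by $CD$, and so is $\lambda_n$.
\end{proof}

We now prove subsequential convergence, and then convergence of the whole sequence.

\begin{theorem}[Global convergence]\label{th1}
Under Assumption \ref{ass}, the following claims hold for every $w^*\in\Omega$, with $C$ depending only on $\tau$.

(i) $\|w^n-w^*\|_P\le C\|w^0-w^*\|_P$ for all $n$.

(ii) $\sum_{n\ge1}\big(\|w^n-w^{n-1}\|_P^2+\beta\|Ax^n-b\|^2\big)\le C\|w^0-w^*\|_P^2$.

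(iii) $F(x^n)\to F(x^*)$, and every weak cluster point of $\{w^n\}$ lies in $\Omega$.
\end{theorem}
\begin{proof}
From \eqref{mu} and \eqref{opt},
\begin{equation}\label{diff}
\begin{gathered}
\lambda_k-\lambda_{k-1}=(1+\tau)(m_k-m_{k-1})-2\tau e_k,\\
p_k=\lambda_{k-1}-e_k+m_k-m_{k-1},\qquad q_k=\lambda_k-(2-\tau)e_k.
\end{gathered}
\end{equation}
So (i) and (ii) follow from Lemma \ref{main}.

By \eqref{sum}, the quantities $h(v_k),h(y_k),h^*(\xi_k),h^*(\eta_k)$ and $e_k$ tend to zero. This gives $F(x^n)\to F(x^*)$. By \eqref{diff}, $\xi_k-A_{o(k)}^*\lambda_k$, $\eta_k-A_2^*\lambda_k$ and $\lambda_k-\lambda_{k-1}$ tend to zero in norm. By weak lower semicontinuity, a weak cluster point $(\bar x,\bar\lambda)$ satisfies
\[
A\bar x=0,\qquad h_i(\bar x_i)=h_i^*(A_i^*\bar\lambda)=0.
\]
The three Fenchel-Young gaps $h_i(\bar x_i)+h_i^*(A_i^*\bar\lambda)-\ip{\bar\lambda}{A_i\bar x_i}$ are nonnegative and sum to zero. Hence $A_i^*\bar\lambda\in\partial h_i(\bar x_i)$ for all $i$.
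\end{proof}

\begin{theorem}[Convergence of the whole sequence]\label{th2}
Under Assumption \ref{ass}, $\{w^n\}$ converges weakly to a KKT point, and so do the intermediate iterates. In particular, the order $1,2,3,2$ with dual stepsizes $1+\tau,-1+\tau,1+\tau,-1+\tau$ is universal for every $\tau\in(0,\frac14]$.
\end{theorem}
\begin{proof}
Take two weak cluster points. Both lie in $\Omega$. Use the first as the origin and call the second $(z,\bar\lambda)$. Since $\Omega$ is a product, $(0,\bar\lambda)$ and $(z,0)$ also lie in $\Omega$.

Compare \eqref{sum} at the origin with \eqref{sum} at $(0,\bar\lambda)$. This shows that $\ip{\bar\lambda}{a_k}$ and $\ip{\bar\lambda}{m_k}$ are absolutely summable. By \eqref{diff}, $\ip{\bar\lambda}{\lambda_k}$ converges. Its limit equals both $0$ and $\|\bar\lambda\|^2$, so $\bar\lambda=0$.

The same comparison with $(z,0)$ shows that $\ip{\xi_k}{z_{o(k)}}$ and $\ip{\eta_k}{z_2}$ are absolutely summable. Put $\kappa=\frac{(1+\tau)^2}{2\tau}-\tau>0$ and
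\[
\phi_k=\lambda_k-(1-\tau)(m_k+2a_k),\qquad \psi_k=\frac{1+\tau}{2\tau}\lambda_k-\kappa m_k.
\]
By \eqref{mu} and \eqref{opt}, $2p_k=\phi_k+\phi_{k-1}$ and $q_k-p_k=\psi_k-\psi_{k-1}$. Let $\delta=A_3z_3+\frac12A_2z_2$. Since $Az=0$, we have $A_{o(k)}z_{o(k)}=(-1)^k\delta-\frac12A_2z_2$. Consequently
\[
\sum_{k=1}^{2n}\big(2\ip{\xi_k}{z_{o(k)}}+\ip{\eta_k}{z_2}\big)=\ell(w^n)-\ell(w^0),
\]
where $\ell$ is the bounded linear functional given by
\[
\ell(w^n)=\ip{\phi_{2n}}{\delta}+\ip{\psi_{2n}}{A_2z_2}-2\ip{S_1x_1^n}{z_1}-\ip{S_2x_2^n}{z_2}-2\ip{S_3x_3^n}{z_3}.
\]
Thus $\ell(w^n)$ converges, and $\ell$ takes the same value at both cluster points:
\[
0=-\ell(z,0)=2(1-\tau)\|\delta\|^2+\kappa\|A_2z_2\|^2+2\|z_1\|_{S_1}^2+\|z_2\|_{S_2}^2+2\|z_3\|_{S_3}^2.
\]
It follows that $\|z_i\|_{P_i}=0$ for all $i$, so $z=0$. The intermediate iterates have the same limit by \eqref{sum} and \eqref{diff}.
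\end{proof}

For the rates, let $\bar x^n$ be the blockwise average of all values computed in the first $n$ iterations. Define the KKT residual
\[
\Res(w)=\|Ax-b\|+\sum_i\operatorname{dist}(A_i^*\lambda,\partial f_i(x_i)).
\]

\begin{theorem}[Convergence rates]\label{th3}
Under Assumption \ref{ass}, the following claims hold.

(i) $\|A\bar x^n-b\|\le CD/(\sqrt\beta\,n)$ and $|F(\bar x^n)-F(x^*)|\le C(D^2+\|\lambda^*\|D/\sqrt\beta)/n$.

(ii) $\min_{1\le j\le n}\Res(w^j)=o(n^{-1/2})$.

(iii) If $\operatorname{dist}(w^n,\Omega)=\mathcal O(\Res(w^n))$, then $\{w^n\}$ converges R-linearly in norm.
\end{theorem}
\begin{proof}
(i) In the normalized variables,
\[
2nA\bar x^n+a_0-a_{2n}=\sum_{k=1}^{2n}e_k=\frac{\mu_0-\mu_{2n}}{2\tau},
\]
which gives the first bound. Jensen's inequality and \eqref{sum} give $0\le\sum_ih_i(\bar x_i^n)\le CD^2/n$. The second bound follows from the definition of $h_i$.

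(ii) By \eqref{opt}, \eqref{sum} and \eqref{diff}, $\sum_{j\ge1}\Res(w^j)^2\le C'D^2$, where $C'$ also depends on $\beta,\|A_i\|,\|S_i\|$.

(iii) Let $T_n=\sum_{j>n}\Res(w^j)^2$. Apply the last bound with the initial point $w^n$ and its projection onto $\Omega$. For large $n$ this gives $T_n\le C''\Res(w^n)^2=C''(T_{n-1}-T_n)$. So $T_n$ and $\operatorname{dist}(w^n,\Omega)$ decay geometrically. By Theorem \ref{th1}(i), $\sup_{j\ge n}\|w^j-w^n\|=\mathcal O(\operatorname{dist}(w^n,\Omega))$.
\end{proof}

\section{Necessity of dual descent and its limits}\label{sec5}
Throughout this section we fix a \emph{regular universal} schedule with $N\ge3$ blocks. All test problems have $A_i=I$, $b=0$ and $\beta=1$.

If $i_{t+1}=i_t$ and $r_t=0$, the minimization in step $t+1$ changes nothing. We merge such pairs of steps, and so assume that none occurs. Put $R=r_0+\dots+r_{T-1}$. If all $r_t$ vanished, the multiplier would never move. Regularity therefore gives $R\neq0$.

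\subsection{Conditions satisfied by universal schedules}
Let $\lambda_t$ be the multiplier used in step $t$. Let $x_t$ be the value computed for block $i_t$, and let $e_t$ be the new residual. Then $g_t:=\lambda_t-e_t\in\partial f_{i_t}(x_t)$, block $i_t$ moves by $e_t-e_{t-1}$, and
\begin{equation}\label{dyn}
e_{t+1}=(1-r_t)e_t+g_t-g_{t+1}.
\end{equation}
We call $g_t$ the \emph{force} at step $t$. Any prescribed sequence of forces defines a trajectory through these relations. The problem with all $f_i=0$ shows that $|\prod_{t=0}^{T-1}(1-r_t)|<1$. Hence $e_t$ decays geometrically when there are no forces.

Define the periodic sequence $Y_t=\sum_{s\ge t}\prod_{t\le k<s}(1-r_k)\,(\be_{i_s}-\be_{i_{s+1}})$ in $Z$. It satisfies
\begin{equation}\label{Y}
Y_t=(1-r_t)Y_{t+1}+\be_{i_t}-\be_{i_{t+1}}.
\end{equation}
Start a scalar trajectory at the origin and apply a unit force at step $t$ only. By \eqref{dyn}, the vector of block positions converges geometrically to
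\[
\sum_se_s(\be_{i_s}-\be_{i_{s+1}})=-\pi_t,\qquad\text{where }\pi_t:=Y_t-Y_{t+1}.
\]
Define the $N\times N$ matrix $M$ by $M\be_i=\sum_{0\le t<T,\,i_t=i}\pi_t$. Under constant forces $g_t=c_{i_t}$, the asymptotic displacement per period is $-Mc$.

\begin{lemma}\label{sym}
We have $R>0$. The matrix $M$ is symmetric, and it is positive definite on $Z$.
\end{lemma}
\begin{proof}
For $\alpha_1,\alpha_2\ge0$ and $c\in\mathbb C^N$, consider the following convex functions on $\mathbb C^2\cong\mathbb R^4$:
\begin{equation}\label{test}
F_i(x',x'')=\frac{\alpha_1}2|x'|^2+\frac1{2\alpha_2}|x''+\bar c_ix'|^2.
\end{equation}
For $\alpha_2=0$, the last term means the constraint $x''+\bar c_ix'=0$. The relation $g\in\partial F_i(x)$ reads
\begin{equation}\label{graph}
g'=\alpha_1x'+c_ig'',\qquad x''=-\bar c_ix'+\alpha_2g''.
\end{equation}
One period of \eqref{step} is a complex-linear map $\Phi$, real-analytic in the parameters near zero. At zero parameters, every trajectory converges to a fixed point. The fixed points have block positions $(U_i,0)$ with $\sum_iU_i=0$, and multiplier $(0,G)$.

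Scale the parameters by $\varepsilon$. At such a fixed point, \eqref{graph} creates, to first order, constant forces $\varepsilon(\alpha_1U+cG)$ in the first coordinate. It also creates constant positions $\varepsilon(\alpha_2G-\bar c_iU_i)$ in the second. The matrix $B$ of Lemma \ref{kato} gives the asymptotic increment per period under this forcing, so
\begin{equation}\label{B}
B(U,G)=\big(-M(\alpha_1U+cG),\ R(c^*U-N\alpha_2G)\big).
\end{equation}
No eigenvalue of $B$ has positive real part, since otherwise $\Phi$ has unbounded orbits for small $\varepsilon>0$.

For $\alpha_1=0$, $c=0$ and $\alpha_2=1$, one eigenvalue is $-NR$. Hence $R>0$. For $\alpha_1=\alpha_2=0$, both square roots of $-Rc^*Mc$ are eigenvalues. Hence $c^*Mc\ge0$ for all complex $c$, so $M$ is symmetric and positive semidefinite.

Finally, suppose that $Mc=0$ for a nonzero $c\in Z$. The periodic solution of \eqref{dyn} with $g_t=c_{i_t}$ then gives a periodic trajectory. For large $L$, it is a trajectory for the functions $f_i(x)=c_ix$ restricted to $[-L,L]$, and it stays in the interior. This linear program has KKT points, but none in the interior, because the $c_i$ are not all equal. This contradicts universality.
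\end{proof}

Next we construct a trajectory on which the convexity inequalities of one block hold with room to spare. Put $\delta_t=1/(t\log t)$.

\begin{lemma}\label{slack}
Fix a block $i$. There are closed convex quadratic forms $F_1,\dots,F_N:\ell^2\to[0,\infty]$, a number $\epsilon>0$, and a trajectory of \eqref{step} for these functions, defined for $t\ge t_0$, such that
\[
F_i(x_t)\ge\epsilon\delta_t^2\quad\text{and}\quad F_i(x_s-x_t)\ge\epsilon\delta_t^2\qquad\text{whenever } t_0\le t<s,\ i_t=i_s=i.
\]
\end{lemma}
\begin{proof}
We use two families of eigenvector trajectories for \eqref{test}, each multiplied by its eigenvalue $z$ in every period. By \eqref{graph},
\[
F_i(x_s-x_t)=\tfrac{\alpha_1}2|x_s'-x_t'|^2+\tfrac{\alpha_2}2|g_s''-g_t''|^2.
\]
Below, $\gtrsim$ hides positive constants that depend only on the schedule.

\emph{Rotating modes.} Take $c=\omega\be_i$ and $\alpha_1=\alpha_2=\omega^2$, with $\omega>0$ small. To first order in $\omega$, \eqref{B} has the simple eigenvalue $\mathrm i\nu$, where $\nu=\sqrt{RM_{ii}}>0$. Its eigenvector has $G=1$ and $U_i\ne0$. By Lemma \ref{kato}, $z=1+\mathrm i\nu\omega+\mathcal O(\omega^2)$. On any fixed window of steps,
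\[
g_k''=1+\mathcal O(\omega),\qquad g_k'=\omega\mathbf 1_{\{i_k=i\}}+\mathcal O(\omega^2),\qquad e_k''=-\omega U_i+\mathcal O(\omega^2).
\]
We claim that, for a small $c_0>0$, any two visits $t<s$ to block $i$ with $s-t\le c_0/\omega$ satisfy
\begin{equation}\label{sep}
|x_s'-x_t'|+|g_s''-g_t''|\gtrsim\omega|z|^{t/T}.
\end{equation}
We may take $0\le t<T$. Put $n=\lfloor s/T\rfloor$. Then $g_s''-g_t''=z^n-1+\mathcal O(\omega)$ and $|z^n-1|\gtrsim n\omega$. This proves \eqref{sep} when $n$ exceeds a fixed constant.

For each of the finitely many other pairs, \eqref{dyn} gives $g_s''-g_t''=\omega U_i(r_t+\dots+r_{s-1})+\mathcal O(\omega^2)$. This suffices unless the sum vanishes. In that case $r_t=\dots=r_{s-1}=0$ by regularity. Each visit $k\in(t,s]$ to block $i$ then has $i_{k-1}\ne i$, and it moves the first coordinate by $g'_{k-1}-g'_k=-\omega+\mathcal O(\omega^2)$. This proves \eqref{sep}.

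\emph{Decaying modes.} Take $c=0$, $\alpha_1=0$ and $\alpha_2=\varepsilon$. Then $z=1-NR\varepsilon+\mathcal O(\varepsilon^2)$ is real, and $g_t''=z^{\lfloor t/T\rfloor}(1+\mathcal O(\varepsilon))$.

\emph{Superposition.} Let $j_0$ be large. For each $j\ge j_0$, take the rotating mode with $\omega=c_02^{-j/2}$ and the decaying mode with $\varepsilon=2^{-j}$, both multiplied by $1/j$. Form the orthogonal sum of all these problems and trajectories. Every iterate lies in $\ell^2$ because $\sum j^{-2}<\infty$. Let $t_0\ge2^{j_0}$ be a multiple of $T$.

Suppose that $2^j\le t<2^{j+1}$. Both modes with index $j$ have $|z|^{t/T}\gtrsim1$. If $s-t\le2^{j/2}$, then \eqref{sep} gives $F_i(x_s-x_t)\gtrsim\omega^4/j^2\gtrsim\delta_t^2$. If $s-t>2^{j/2}$, the decaying mode has $|g_s''-g_t''|\gtrsim2^{-j/2}/j$, and again $F_i(x_s-x_t)\gtrsim4^{-j}/j^2\gtrsim\delta_t^2$. The decaying mode also gives $F_i(x_t)\gtrsim2^{-j}/j^2$.
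\end{proof}

Since $\sum\delta_t=\infty$, this room is enough to amplify any imbalance between two visits to the same block.

\begin{lemma}\label{bal}
For every $t$ there is a real $\sigma_t$ with $\pi_t=\sigma_tM\be_{i_t}$.
\end{lemma}
\begin{proof}
Suppose that this fails at a visit $t^*$ to block $i$. Put $v=\pi_{t^*}-\theta M\be_i$ with $\theta=(\pi_{t^*})_i/M_{ii}$. Then $v_i=0$ and $v\ne0$. The vector $v$ is a combination of the $\pi_t$ with $i_t=i$. So some pattern of scalar forces, supported on the visits to block $i$ in one period, moves the blocks by $v$ in total, with geometric convergence.

Start at the origin at time $t_0$. In each period $[nT,(n+1)T)$ after $t_0$, apply this pattern with amplitude $\kappa\delta_{nT}$. Denote the forces by $\gamma_t$ and the positions of block $i$ by $p_t$. Since $v_i=0$, superposition gives $|\gamma_t|+|p_t|=\mathcal O(\kappa\delta_t)$. On the other hand, the position of each block $l$ with $v_l\ne0$ is unbounded.

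Pair this scalar trajectory with that of Lemma \ref{slack}. On $\ell^2\times\mathbb R$, put $f_l(x,p)=F_l(x)$ for $l\ne i$, and
\[
f_i=\max\Big\{0,\sup_{t\ge t_0,\,i_t=i}\ell_t\Big\},\qquad \ell_t(x,p)=F_i(x_t)+\ip{g_t}{x-x_t}+\gamma_t(p-p_t).
\]
For distinct visits $s,t$ to block $i$ and small $\kappa>0$, Lemma \ref{slack} gives
\begin{align*}
\ell_t(x_s,p_s)&=F_i(x_s)-F_i(x_s-x_t)+\gamma_t(p_s-p_t)\le F_i(x_s),\\
\ell_t(0,0)&=-F_i(x_t)-\gamma_tp_t\le0.
\end{align*}
The function $f_i$ is closed and convex. The first line shows that $(g_t,\gamma_t)\in\partial f_i(x_t,p_t)$, and the second that $f_i(0,0)=0=\min f_i$. So the origin is a KKT point, and the paired trajectory is an unbounded run of \eqref{step}. This contradicts universality.
\end{proof}

We now restate these conditions geometrically. The $\sigma_t$ of each block sum to $1$ over a period. Let $K$ be the pseudoinverse of $M$. It is symmetric, positive definite on $Z$, and $KM\be_i\equiv\be_i$. By Lemma \ref{bal}, we can choose $W^t\equiv KY_t$ with $W^t=W^{t+1}+\sigma_t\be_{i_t}$.

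Read time backwards and apply $K$ to \eqref{Y}. We obtain a periodic walk through all the blocks, carrying a vector $W\in\mathbb R^N$. A \emph{move} $i\to j$ replaces $W$ by $W+\sigma\be_j$ and satisfies
\begin{equation}\label{move}
rW+\sigma\be_j\equiv K(\be_j-\be_i),
\end{equation}
where $r$ is one of the dual stepsizes. Each coordinate of $W$ increases by $1$ per period. From now on, ``before'' and ``after'' refer to this walk.

The bracket
\[
[ij,kl]:=\ip{K(\be_j-\be_i)}{\be_l-\be_k}
\]
is the inner product of the edges $ij$ and $kl$ of a nondegenerate Euclidean simplex whose vertices are the blocks.

\subsection{Three blocks}
\begin{theorem}[Necessity of dual descent]\label{th4}
Every universal schedule with three blocks has a negative dual stepsize.
\end{theorem}
\begin{proof}
Suppose that all $r_t\ge0$. The schedule is regular, so the walk \eqref{move} exists. For $\{i,j,l\}=\{1,2,3\}$, put $k_i=[ij,il]$. Then $k_i+k_j=[ij,ij]>0$. Pairing \eqref{move} with $\be_l-\be_i$ and $\be_j-\be_l$ shows that a move $i\to j$ satisfies
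\begin{equation}\label{three}
r(W_l-W_i)=k_i,\qquad \sigma=k_j+r(W_l-W_j).
\end{equation}
A repeat $i\to i$ has $r\ne0$, so it requires the other two coordinates to be equal.

Since $\max_iW_i\to\infty$, some maximal run of visits to one block raises this maximum. Call that block $2$, and call the block visited before the run $1$. On leaving the run, $W_2$ is the largest coordinate, so \eqref{three} gives $k_2\le0$. Hence $k_1,k_3>0$. The entering move $1\to2$ has $W_1<W_3$, so the run is a single visit. That move has $\sigma>0$, so $W_2<W_3$ before it.

Now consider any move $1\to2$ before which $W_2<W_3$. Subtract a constant so that $W_3=0$. Then $W_1<0$ and $W_2<0$. The preceding move is not a repeat, since $W_2\ne W_3$. It is not $3\to1$, which needs $rW_2=k_3>0$. So it is $2\to1$, with $-rW_2=k_2\le0$. This forces $r=k_2=0$ and $\sigma=k_1$. Thus $W_1<-k_1$ before this move.

The move before that is neither a repeat nor $3\to2$, because $W_1<0$. So it is $1\to2$, with $r=k_1/|W_1|\in(0,1)$. By \eqref{three}, it multiplies $W_2$ by $1-r$. Hence $W_2<W_3$ before it as well.

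By induction, all earlier moves alternate between blocks $1$ and $2$. This is impossible, because the walk is periodic and visits block $3$.
\end{proof}

\begin{corollary}\label{cor}
(i) The cyclic order $1,2,3$ is not universal for any real stepsizes $r_1,r_2,r_3$.

(ii) If the order $1,2,3,2$ with stepsizes $r,s,r,s$ is universal, then $r-s=2$ and $0<r+s<1$.
\end{corollary}
\begin{proof}
Suppose that the schedule is universal. Take $f_1=0$ and let $f_2,f_3$ be the indicator of $\{0\}$. Each period multiplies $\lambda$ by $1-R$, so $0<R<2$. In both cases the schedule is therefore regular.

(i) Solving \eqref{Y} gives $M_{12}-M_{21}=R/(1-\prod_t(1-r_t))\ne0$. This contradicts Lemma \ref{sym}.

(ii) Let $i_0=1$ and $o_t=(Y_t)_1-(Y_t)_3$. Shifting time by two exchanges blocks $1$ and $3$. Hence $o_2=-o_0$, and the first and third entries of $M\be_2$ agree. Lemma \ref{bal} then gives $o_1=o_2$. By \eqref{Y}, $o_0=(1-r)o_1+1$ and $o_1=(1-s)o_2+1$. Therefore $(r-2)o_1=1=so_1$.
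\end{proof}

\begin{remark}
Only the counterexample in Lemma \ref{bal} is infinite-dimensional. It has unbounded iterates, and we make no claim about its residuals. Restrict it to the span of finitely many iterates and rescale. This gives finite-dimensional runs that start within distance $1$ of a KKT point and travel arbitrarily far. So every three-block ALDA schedule either fails on a finite-dimensional problem or admits no dimension-free bound like Theorem \ref{th1}(i).
\end{remark}

\subsection{Five or more blocks}
\begin{theorem}\label{th5}
For $N\ge5$, no regular schedule is universal.
\end{theorem}
\begin{proof}
We show that the walk \eqref{move} cannot exist. Keep five coordinates. A move that does not change them can be merged with the next move, by adding the two equations \eqref{move}. We may thus assume that $N=5$ and that $\sigma\ne0$ in every move.

Call $b$ a \emph{leaf on} $a$ if $[ab,ax]=0$ for all $x\ne b$. Equivalently, $K(\be_b-\be_a)\equiv[ab,ab]\be_b$. A triangle has at most one right angle. Hence a block is a leaf on at most one block, and no block is a leaf on a leaf. A move $a\to b$ with $r=0$ makes $b$ a leaf on $a$. We use three facts.

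\emph{(F1) Suppose that $W_k=W_l$ at a visit to a third block $i$, and that $k$ was visited more recently than $l$. Then $[ki,kl]=0$.} To see this, add \eqref{move} over the moves since the last visit to $k$, and pair the sum with $\be_l-\be_k$.

\emph{(F2) No three coordinates of $W$ are ever equal.} Suppose that $W_k=W_l=W_m$, with the blocks listed from most to least recently visited. At the last visit to $k$, (F1) gives $[lk,lm]=0$. Add \eqref{move} from that visit to the next visit to a block $j\in\{k,l,m\}$. On these three coordinates, $\sigma\be_j\equiv K(\be_j-\be_k)$. Hence $j\ne k$ and $[kl,km]=0$. The triangle $klm$ then has two right angles.

\emph{(F3) The patterns $i\to i$ and $i\to j\to i$ do not occur. If $i\to j\to l\to i$ occurs, one of the two remaining blocks is a leaf on the other.} Add \eqref{move} over the pattern, and express the sum through the initial $W$. The coefficient of $\be_i$ is the last $\sigma$, which is nonzero. So the coefficient of $W$ is nonzero, and the omitted blocks have equal coordinates. Now apply (F2) and (F1).

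\emph{Existence of a leaf.} Suppose that there is no leaf. Then every $r$ is nonzero, and by (F3) any four consecutive visits are distinct. As five blocks occur, some five consecutive visits are distinct. Label them $1,\dots,5$, and let $r_s$ belong to the move $s\to s+1$. Let $d_s$ be the value of $W_{s+1}-W_s$ before these four moves, and $d_s'$ its value after them. Computing $[12,34]$, $[12,45]$, $[23,45]$ and $[23,34]$ in two ways from \eqref{move} gives
\[
r_1d_3=r_3d_1',\quad r_1d_4=r_4d_1',\quad r_2d_4=r_4d_2',\quad r_2d_3-\sigma=r_3d_2',
\]
where $\sigma$ belongs to $2\to3$. With $\theta=d_1'/r_1$, we get $d_3=r_3\theta$ and $d_2'=r_2\theta$. Hence $\sigma=0$, a contradiction.

\emph{Moves after a leaf.} Let $b$ be a leaf on $a$. A move $b\to a$ would force the other three coordinates to be equal, against (F2). So a visit to $b$ is followed by a block $x\notin\{a,b\}$. Pairing this move with $\be_b-\be_a$ gives
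\begin{equation}\label{leaf}
r(W_b-W_a)=-[ab,ab]\ne0.
\end{equation}
By (F3), the next move $x\to y$ has $y\notin\{b,x\}$. Denote its stepsize by $r'$. If $y\ne a$, the same pairing gives $r'=0$, so $y$ is a leaf on $x$. If $y=a$, the sum of the two moves is
\[
(r+r')W+(1+r')\sigma\be_x+\sigma'\be_a\equiv-[ab,ab]\be_b.
\]
Then $r+r'\ne0$, and the two remaining blocks have equal coordinates. By (F1), every visit to a leaf $b$ on $a$ therefore continues in one of two ways:
\begin{itemize}
\item[(I)] $b\to c\to d$, where $d$ is a leaf on $c$ and $c\ne a$;
\item[(II)] $b\to x\to a$, where the remaining blocks $c,d$ have $W_c=W_d$, $d$ is a leaf on $c$, and $c$ was visited more recently than $d$.
\end{itemize}

\emph{Type (I) does not occur.} Suppose that it does, and let $e$ be the fifth block. First, $e$ is not a leaf on $c$. Otherwise the move $b\to c$ gives $W_d=W_e$, and (F1) produces a second right angle in the triangle $cde$. So the middle block of a type (I) pattern carries exactly one leaf. The only possible leaf relations are now $b$ on $a$, $d$ on $c$, and $e$ on $a$.

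Consider the continuation from $d$. Type (I) must be $d\to a\to b$. Type (II) cannot use the pair $\{a,b\}$, because $b$ is more recent than $a$. So it uses $\{a,e\}$ and begins with $d\to b$. In both cases the walk reaches $b$ with $d$ more recent than $c$. Type (II) from $b$ is then impossible, and $b\to c\to d$ recurs. Block $e$ is never visited, a contradiction.

\emph{Type (II) cannot persist.} Suppose that every pattern $b\to x\to a$ is followed by $b$. Take $c,d$ from one of these patterns. Block $c$ must be the middle block of another. Then $d$ and the fifth block form a leaf pair, which is impossible.

So some pattern $b\to x\to a$ is followed by one of its two remaining blocks $c,d$. For $a\to c$, pairing \eqref{move} with $\be_c-\be_d$ gives $\sigma=0$, which is excluded. Hence the move is $a\to d$. Its stepsize $r''$ is nonzero, because $d$ is not a leaf on $a$. Pairing it with $\be_b-\be_a$ shows that $W_a=W_b$ before it.

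The move $x\to a$ multiplied $W_b-W_a$ by $1-r'$. By \eqref{leaf}, $r'=1$, so $W\equiv K(\be_a-\be_x)$ after that move. Put $z=r''(\be_a-\be_x)-(\be_c-\be_a)$. Equation \eqref{move} for $a\to d$ now says that $Kz\equiv\gamma\be_d$ for some real $\gamma$. Thus $\ip{z}{Kz}=0$ with $0\ne z\in Z$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec6}
For periodic schemes built from block minimizations and multiplier steps, the sign of the dual update determines how many blocks can be handled. Ascent is enough for two blocks. For three blocks ascent alone always fails, while ascent and descent with fixed stepsizes solve every convex problem satisfying Assumption \ref{ass}. For five or more blocks, no regular schedule works.

Several cases remain open: four blocks, irregular schedules with five or more blocks, and AD-PRS with $\frac14<\tau<\frac12$. We have not studied the nonconvex setting of \cite{JMJ25} or the numerical performance of the method.

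\end{document}
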